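# Fourth Moments Set the Width: Training Multivariate ReLU Networks on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Bu fit the nuisance functions of a partially linear model with one two-layer ReLU network having $k$ outputs. Their convergence theorem asks for width $k^5n^6/(\delta^3\lambda_0^4)$, where $n$ is the sample size, $\delta$ the failure probability and $\lambda_0$ the least eigenvalue of the neural tangent kernel. For the same network, initialization and gradient flow, we prove that width $\widetilde O(\kappa(\mathcal E+nk)/\lambda_0^3)$ gives exponential decay of the loss. Here $\kappa=\max_{\|u\|=1}\sum_i(u^\top Z_i)^4\in[1,n]$ is a fourth moment of the inputs, and $\mathcal E$ is the squared kernel norm of the labels. The data are arbitrary and deterministic. For bounded labels the width is $\widetilde O(\kappa n(\lambda_0^{-4}+k\lambda_0^{-3}))$. This is linear in $k$, at most quadratic in $n$, and linear in $n$ whenever $\kappa$ is bounded. A lattice construction shows that the general bound cannot be lowered by any fixed power of $\kappa$.

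## 1 Introduction

Semi-parametric regression keeps an interpretable linear part and leaves the rest of the signal to a flexible learner. In the partially linear model
$$\mathbf y=\mathbf D\boldsymbol\beta+f(\mathbf Z)+\boldsymbol\epsilon,$$
the DebiNet method of Xu and Bu [1] regresses all $k=1+p_L$ columns of $M=[\mathbf y,\mathbf D]$ on $\mathbf Z$ with one wide network. It then estimates $\boldsymbol\beta$ from the residuals. The main theorem of [1] concerns the first step: gradient flow drives the training error to zero at rate $e^{-\lambda_0t}$, provided that the width satisfies
$$m=\Omega\!\left(\frac{k^5n^6}{\delta^3\lambda_0^4}\right).\tag{1.1}$$

This condition grows quickly with the number of outputs. It also ignores how well the inputs are spread and how regular the labels are. We make three contributions.

1. We replace (1.1) by $m=\widetilde\Omega(\kappa(\mathcal E+nk)/\lambda_0^3)$, with polylogarithmic dependence on $1/\delta$ (Theorem 1). The proof shows that the ReLU Jacobian is stable on a large ball, without using any randomness in the data.
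2. We show that at width smaller by a factor $\kappa^{\zeta}$, for any fixed $\zeta>0$, the loss can fail to decay at rate $e^{-c_0\lambda_0t}$, however small the constant $c_0$ (Theorem 2).
3. We justify the output-by-output inequality stated in [1]. The argument there (Lemma B.3) bounds the sum over the outputs and then asserts the same bound for each summand, which does not follow. Theorem 1 treats the sum, and each output up to an additive term. Corollary 3.2 gives the exact inequality at width $\widetilde O(k^4n^4/(\delta^2\lambda_0^4))$.

### 1.1 Related Work

**Width bounds.** The theorem of [1] extends that of Du et al. [2], which is based on the neural tangent kernel (NTK) [3]. Table 1 lists the best guarantees we know for training the first layer of a ReLU network from independent Gaussian weights. The closest one for deterministic data is due to Oymak and Soltanolkotabi [5]. Since $\kappa\le\|Z\|^2$, our bound improves theirs by a factor of at least $\|Z\|^4$, up to logarithms. Munteanu et al. [7] obtain $n^2/\lambda_0^2$ in a different model, with paired weights and no $1/\sqrt m$ normalization. Theorem 2 rules out that bound in the present model.

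| Result | Outputs | Inputs | Width | Uniform inputs, $n=d^2$, $k=1$ |
|---|---|---|---|---|
| Du et al. [2] | $1$ | arbitrary | $n^6/(\delta^3\lambda_0^4)$ | $n^6$ |
| Xu and Bu [1] | $k$ | arbitrary | $k^5n^6/(\delta^3\lambda_0^4)$ | $n^6$ |
| Song and Yang [4] | $1$ | arbitrary | $n^4/\lambda_0^4$ | $n^4$ |
| Oymak and Soltanolkotabi [5] | $1$ | arbitrary | $n\lVert Z\rVert^6/\lambda_0^4$ | $n^{5/2}$ |
| Razborov [6] | $1$ | uniform on the sphere | $n+n^4/d^4$ | $n^2$ |
| **Theorem 1** | $k$ | arbitrary | $\kappa n/\lambda_0^4+\kappa nk/\lambda_0^3$ | $n$ |

*Table 1: Sufficient widths for bounded labels and inputs in $\mathbb R^d$, with logarithms omitted.*

**Lazy training.** We follow [5] in controlling the Jacobian on a Frobenius ball and then showing that the trajectory stays in that ball. Arora et al. [8] identified $\mathbf y^\top(H^\infty)^{-1}\mathbf y$ as the leading term in the squared distance travelled by the weights. Our $\mathcal E$ is its multivariate form. Norms of submatrices of the data were used for random inputs in [6]. Alternating labels on a circle serve as a hard instance in [7], and our lattice is a higher-dimensional relative.

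**Random submatrices.** Rudelson and Vershynin [9] and Tropp [10] bound the norm of a submatrix whose rows are selected independently. Our rows are selected by a single Gaussian slab, so they can be strongly dependent. We apply Itô's formula to trace powers of a matrix martingale, a device used in Eldan's stochastic localization [11].

## 2 Setup and Notation

The inputs $Z_1,\dots,Z_n\in\mathbb R^d$ are unit vectors and form the rows of $Z$. The labels $M_i\in\mathbb R^k$ form the rows of $M$. As in [1], the network is
$$F(W,A,z)=\frac1{\sqrt m}\sum_{r=1}^mA_r\,\sigma(w_r^\top z),\qquad\sigma(x)=\max(x,0),$$
with independent $w_r(0)\sim\mathcal N(0,I)$ and $A_{rs}\sim\mathrm{unif}\{-1,1\}$. Only $W$ is trained. Let $F(W)\in\mathbb R^{n\times k}$ collect the predictions. The residual is $R=F(W)-M$, its columns are $R_s$, and the loss is $\frac12\|R\|_F^2$.

A *Jacobian at $W$* is a linear map $J:\mathbb R^{d\times m}\to\mathbb R^{n\times k}$ of the form
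$$(JU)_{is}=\frac1{\sqrt m}\sum_rA_{rs}\,b_{ri}\,u_r^\top Z_i .$$
Here $b_{ri}=\mathbb I\{w_r^\top Z_i>0\}$ if $w_r^\top Z_i\ne0$, and $b_{ri}\in[0,1]$ is arbitrary otherwise. A *gradient flow* is a locally absolutely continuous curve with
$$\dot W(t)=-J_t^\top R(t)\quad\text{for almost every }t,$$
where $J_t$ is a Jacobian at $W(t)$. This includes every solution under the convention $\sigma'(0)=1$ of [1]. Flows exist for all time, because the set of allowed velocities is convex and compact, has closed graph and grows linearly [12].

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence $\frac d{dt}F(W)=J\dot W$ almost everywhere along any absolutely continuous curve, for every choice of Jacobians.

The limiting kernel and its least eigenvalue are
$$H^\infty_{ij}=\mathbb E_w\big[Z_i^\top Z_j\,\mathbb I\{w^\top Z_i\ge0,\ w^\top Z_j\ge0\}\big],\qquad\lambda_0=\lambda_{\min}(H^\infty)\le\tfrac12 .$$
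Let $\mathcal H$ be the operator $V\mapsto H^\infty V$ on $\mathbb R^{n\times k}$. Our bounds involve
$$\kappa=\max_{\|u\|=1}\sum_{i=1}^n(u^\top Z_i)^4,\qquad\mathcal E=\operatorname{tr}\big(M^\top(H^\infty)^{-1}M\big).$$
They satisfy $1\le\kappa\le\|Z\|^2\le n$ and $\mathcal E\le\|M\|_F^2/\lambda_0$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $G=ZZ^\top$, and $G^{\circ j}$ for entrywise powers. The matrices $Z_T$ and $A_I$ consist of the rows indexed by $T$ and $I$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 3 Gradient Flow Trains Multivariate Networks at Fourth-Moment Width

Our only assumption is $\lambda_0>0$. The following fact shows that it holds in the setting of [1].

**Fact 3.1** ([2, Theorem 3.1]). *If no two inputs are parallel, then $\lambda_0>0$.*

**Theorem 1.** *Let $\lambda_0>0$, $\delta\in(0,1)$ and $\varepsilon\in(0,\frac14]$. Suppose that*
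$$m\ \ge\ \frac{C\,\kappa\,(\mathcal E+nk)}{\varepsilon^6\lambda_0^3}\,\log^{34}\frac{2m}\delta .\tag{3.1}$$
*Then, with probability at least $1-\delta$, every gradient flow satisfies, for all $t\ge0$ and $s\in[k]$,*
$$\|R(t)\|_F^2\le e^{-2(1-\varepsilon)\lambda_0t}\,\|R(0)\|_F^2,\tag{3.2}$$
$$\|R_s(t)\|^2\le e^{-\lambda_0t}\big(\|R_s(0)\|^2+2\varepsilon^2\|R(0)\|_F^2\big).\tag{3.3}$$
*Moreover, $(1-\varepsilon)\mathcal H\preceq J_tJ_t^\top\preceq(1+\varepsilon)\mathcal H$ throughout training.*

With $X=\kappa(\mathcal E+nk)/(\varepsilon^6\lambda_0^3)$, condition (3.1) holds for all $m\ge C'X\log^{34}(X/\delta)$. We have not optimized the logarithm.

*Proof of Theorem 1 (sketch).* Appendix B contains the complete argument. A neuron that moves by $\Delta$ changes its activation on $Z_i$ only if $|w^\top Z_i|\le|\Delta^\top Z_i|$. We group these inputs by the slabs $S=\{i:|w^\top Z_i|\le\eta\}$, for dyadic $\eta$. For a residual with entries $\pm1$, one group changes the neuron's gradient by at most
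$$\min\Big\{\frac{2\|\Delta\|}{\eta}\|Z_S\|^2,\ \sqrt{|S|}\,\|Z_S\|\Big\}.$$
We use the first bound when $\|Z_S\|^2$ is not much larger than $\eta\sqrt{\kappa n}$. Otherwise we use the second, which is then small in mean square. This rests on two estimates. A martingale argument gives $\|Z_S\|^2=\widetilde O(\eta\|Z\|^2+\kappa)$. A Fourier argument shows that the high-frequency parts of different slab indicators are almost uncorrelated.

Gaussian isoperimetry extends the bound from one residual direction to all $nk$ dimensions. The Jacobian therefore changes by at most $\varepsilon\sqrt{\lambda_0}/8$ on a ball of squared radius about $\mathcal E+nk$. That ball contains an interpolant of the linearized network. The flow does not move away from this interpolant until the residual is too small to carry it out of the ball. ∎

Under the label bound $\|M_i\|\le C_0$ of [1], we have $\mathcal E\le C_0^2n/\lambda_0$, which gives the last row of Table 1. In that bound, up to $1/\lambda_0$ outputs cost no more than one. The width is $\widetilde O(nk)$ in both of the following cases.

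- *Incoherent inputs.* Put $\mu=\max_{i\ne j}|G_{ij}|$, so that $\kappa\le\|G^{\circ2}\|\le1+n\mu^2$. If $\mu=\widetilde O(n^{-1/2})$, then $\kappa=\widetilde O(1)$. For large $n$ we also have $G^{\circ4}\succeq I/2$, so $\lambda_0\ge c$ by (A.1).
- *Uniform inputs on the sphere, with $n\le d^2$.* Chevet's inequality [13] gives $\mathbb E\kappa^{1/4}\le C(1+n^{1/4}d^{-1/2})\le 2C$. For large $d$, with high probability $\mu=O(\sqrt{\log d/d})$. Then $G^{\circ6}\succeq I/2$ and again $\lambda_0\ge c$.

The additive term in (3.3) accounts for an output whose initial error happens to be much smaller than the others. A larger width removes it.

**Corollary 3.2.** *Let $\lambda_0>0$ and $\|M_i\|\le C_0$ for all $i$. Suppose that $m\ge Ck^4n^4\delta^{-2}\lambda_0^{-4}\log^{34}(2m/\delta)$, where $C$ depends only on $C_0$. Then, with probability at least $1-\delta$, every gradient flow satisfies*
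$$\|R_s(t)\|^2\le e^{-\lambda_0t}\|R_s(0)\|^2\qquad\text{for all }s\in[k],\ t\ge0 .$$

## 4 Sharpness of the Width

When $\|M\|_F^2\ge nk$, Theorem 1 shows that width $\widetilde O(\kappa\|M\|_F^2/\lambda_0^4)$ suffices. The next result shows that the whole product is needed.

**Theorem 2.** *Fix $\zeta\in(0,1)$, $a>1$ and $c_0>0$. The following holds along a sequence of integers $N\to\infty$. For all $n\ge N$, $k\ge1$ and $\Lambda\ge\sqrt{nk}$, there are $n$ pairwise non-parallel unit inputs, labels $M\in\mathbb R^{n\times k}$ and a width $m$ with*
$$\frac N4\le\kappa\le N,\qquad\lambda_0=N^{-a+o(1)},\qquad\|M\|_F=\Lambda,\qquad m\ge\frac{\kappa^{1-\zeta}\Lambda^2}{\lambda_0^4},$$
*such that, with probability $1-o(1)$, no gradient flow satisfies $\|R(t)\|_F^2\le e^{-c_0\lambda_0t}\|R(0)\|_F^2$ for all $t\ge0$.*

For $n=N$ and $\Lambda=\sqrt{nk}$, all labels in the construction are $\pm1$. Thus the bound $kn^2/\lambda_0^4$ for sign labels is sharp up to $n^\zeta$ and logarithms. The case $k=1$ satisfies every hypothesis of [1] on the data.

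The proof is in Appendix C. It places parity labels on a small lattice, so that only a few neurons correlate strongly with them. As a result, no interpolating network lies within the distance that an exponentially converging flow can travel.

## 5 Discussion

We have shown that a fourth moment of the inputs, the kernel norm of the labels and the number $nk$ of scalar constraints control the width needed for training at the NTK rate. The guarantee applies to any fixed design with $\lambda_0>0$, including one produced by a feature selection step.

Several questions remain. Theorem 2 matches the label term of (3.1), but it does not show that the term $\kappa nk/\lambda_0^3$ is optimal on its own. For $\kappa\ll n$ it uses labels concentrated on few inputs, so bounded labels might allow smaller widths. It also does not exclude convergence at a slower rate. Finally, the logarithmic factor makes our bounds asymptotic, and we do not expect the width in Corollary 3.2 to be optimal.

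---

# Supplementary Material

## A Preliminaries

We use the following standard inequalities.

- **(P1)** [10] Let $X_1,\dots,X_m$ be i.i.d. positive semidefinite $N\times N$ matrices with mean $I$ and norm at most $b$. For $0<x\le1$, we have $\mathbb P(\|\frac1m\sum_rX_r-I\|>x)\le2Ne^{-mx^2/(3b)}$.
- **(P2)** [13] An $N\times k$ matrix of independent uniform signs has norm at most $C(\sqrt N+\sqrt k+x)$ with probability at least $1-2e^{-x^2}$.
- **(P3)** [14] A standard Gaussian vector is at distance $x$ or more from a given set of Gaussian measure at least $\frac12$ with probability at most $e^{-x^2/2}$. A $1$-Lipschitz function of the vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
- **(P4)** [15] For fixed vectors $y_j$ and independent uniform signs $\xi_j$, we have $\|\sum_j\xi_jy_j\|^2\le2x\sum_j\|y_j\|^2$ with probability at least $1-2e^{-x}$.

Let $\theta_{ij}$ be the angle between $Z_i$ and $Z_j$. The arc-cosine formulas [16] give
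$$H^\infty_{ij}=\frac{(\pi-\theta_{ij})\cos\theta_{ij}}{2\pi},\qquad\mathbb E\,\sigma(w^\top Z_i)\sigma(w^\top Z_j)=H^\infty_{ij}+\frac{\sin\theta_{ij}}{2\pi}.$$
The Taylor series of the arcsine then yields
$$H^\infty=\frac G4+\sum_{\ell\ge1}c_\ell\,G^{\circ2\ell},\qquad c_1=\frac1{2\pi},\quad c_\ell\ge c\,\ell^{-3/2}.\tag{A.1}$$
Every term is positive semidefinite, by the Schur product theorem.

**Lemma A.1.** *We have $\theta_{ij}\ge\lambda_0$ for $i\ne j$, and $\mathbb E\|(H^\infty)^{-1/2}\sigma(Zw)\|^2\le2n$.*

*Proof.* A principal $2\times2$ submatrix gives
$$\lambda_0\le\tfrac12-H^\infty_{ij}=\sin^2\frac{\theta_{ij}}2+\frac{\theta_{ij}\cos\theta_{ij}}{2\pi}\le\theta_{ij}.$$
All nonconstant Taylor coefficients of $\sqrt{1-x^2}$ are nonpositive. Hence
$$\mathbb E\,\sigma(Zw)\sigma(Zw)^\top\preceq H^\infty+\frac1{2\pi}\mathbf 1\mathbf 1^\top.$$
For $v\in\mathbb R^n$, the matrix $\sum_iv_iZ_iZ_i^\top$ has rank at most $n$, trace $\mathbf 1^\top v$ and squared Frobenius norm $v^\top G^{\circ2}v$. Therefore
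$$(\mathbf 1^\top v)^2\le n\,v^\top G^{\circ2}v\le2\pi n\,v^\top H^\infty v,$$
which means that $\mathbf 1^\top(H^\infty)^{-1}\mathbf 1\le2\pi n$. Taking the trace against $(H^\infty)^{-1}$ finishes the proof. ∎

## B Proof of Theorem 1

Set $L=\lceil4\log(2m/\delta)\rceil$. By (3.1), $m$ exceeds a large constant and $nk\le m$.

We first study a single neuron $w\sim\mathcal N(0,I)$. For a nonempty set $T\subseteq[n]$, write
$$\tau=|T|,\qquad\kappa_T=\max_{\|u\|=1}\sum_{i\in T}(u^\top Z_i)^4,\qquad S_\eta=\{i\in T:|w^\top Z_i|\le\eta\}.$$
Then $1\le\kappa_T\le\min(\kappa,\tau)$. By Cauchy–Schwarz, $\|Z_T\|^2\le\sqrt{\kappa_T\tau}$.

**Lemma B.1.** *If $ne^{-L}\le\eta\le1$, then with probability at least $1-e^{-L}$,*
$$\|Z_{S_\eta}\|^2\le C_1L^9\big(\eta\|Z_T\|^2+\kappa_T\big).$$

*Proof.* Write $w=B_1$ for a standard Brownian motion $B$ in $\mathbb R^d$. For $t\in[0,1]$ put
$$\gamma^2=1+\eta^2-t,\qquad\beta_i=B_t^\top Z_i/\gamma,\qquad p_i=\gamma^{-1}e^{-\beta_i^2/2}.$$
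Then $0<p_i\le1/\eta$ and $p_i(0)\le1$. Itô's formula gives $dp_i=-\gamma^{-1}\beta_ip_i\,Z_i^\top dB_t$. For $j=1,\dots,4$, define bounded positive semidefinite martingales and their moments by
$$Q_j=\sum_{i\in T}p_i\,Z_i^{\otimes j}(Z_i^{\otimes j})^\top,\qquad\varphi_j(t)=\big(\mathbb E\operatorname{tr}Q_j(t)^L\big)^{1/L},\qquad a_j=\sup_{t\le1}\varphi_j(t).$$

These matrices have rank at most $n\le e^L$. An entrywise product with a positive semidefinite matrix of unit diagonal does not increase the operator norm. So $\varphi_j(0)\le e\|Z_T\|^2$. The Gram matrix of $(Z_i^{\otimes4})_{i\in T}$ has nonnegative entries and row sums at most $\kappa_T$. So
$$a_4\le e\,\kappa_T/\eta.\tag{B.1}$$

We now bound $a_j$ in terms of $a_{j+1}$, for $j\le3$. Write $dQ_j=\sum_lU_l\,dB_{t,l}$ and $\Gamma=\sum_lU_l^2$. Expanding the squares shows that
$$\Gamma=\gamma^{-2}X^\top X,\qquad X=\sum_{i\in T}\beta_ip_i\,Z_i^{\otimes(j+1)}(Z_i^{\otimes j})^\top.$$
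By Cauchy–Schwarz, the terms with $|\beta_i|\le2\sqrt L$ contribute at most $2(L\|Q_j\|\|Q_{j+1}\|)^{1/2}$ to $\|X\|$. Since $|\beta|e^{-\beta^2/2}\le e^{-\beta^2/4}$, the other terms contribute at most $ne^{-L}/\eta\le1$. Thus
$$\|\Gamma\|\le\gamma^{-2}\big(8L\|Q_j\|\|Q_{j+1}\|+2\big),\qquad\operatorname{rank}\Gamma\le n.$$

For $Q\succeq0$, symmetric $U$ and $0\le b\le L-2$, we have $\operatorname{tr}(Q^bUQ^{L-2-b}U)\le\operatorname{tr}(Q^{L-2}U^2)$. This is the weighted AM–GM inequality in an eigenbasis of $Q$. Itô's formula and Hölder's inequality now give
$$\frac d{dt}\varphi_j^L\le\frac{L(L-1)}2\,\mathbb E\operatorname{tr}(Q_j^{L-2}\Gamma)\le\frac{L(L-1)}2\,\varphi_j^{L-2}\big(\mathbb E\operatorname{tr}\Gamma^{L/2}\big)^{2/L}.$$
Consequently
$$\frac d{dt}\varphi_j^2\le e^2L\gamma^{-2}(8La_ja_{j+1}+2).$$
Since $\int_0^1\gamma^{-2}dt=\log(1+\eta^{-2})\le3L$, we get $a_j^2\le e^2\|Z_T\|^4+CL^3(a_ja_{j+1}+1)$. Hence
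$$a_j\le C\|Z_T\|^2+CL^3(a_{j+1}+1).$$
Three applications and (B.1) give $a_1\le CL^9(\|Z_T\|^2+\kappa_T/\eta)$.

Finally, $p_i(1)\ge e^{-1/2}/\eta$ for $i\in S_\eta$, so $\|Z_{S_\eta}\|^2\le e^{1/2}\eta\|Q_1(1)\|$. By Markov's inequality, $\mathbb P(\|Q_1(1)\|>ea_1)\le e^{-L}$. ∎

**Lemma B.2.** *Let $\omega=\pi\sqrt{2L}/\lambda_0$ and $\eta>0$. There are nonnegative functions $Y,Y'$ of $w$ with $\mathbb EY^2,\ \mathbb EY'^2\le12\eta\tau$ such that*
$$\|Z_{S_\eta}\|^2\le2\eta\omega\|Z_T\|^2+Y,\qquad|S_\eta|\le2\eta\omega\tau+Y'.$$

*Proof.* Define the real function
$$h(x)=\frac\eta{\sqrt{2\pi}}\int_{|t|>\omega}e^{-\eta^2t^2/2}e^{\mathrm itx}\,dt .$$
The same integral over the whole line equals $e^{-x^2/(2\eta^2)}$. Therefore $\mathbb I\{|x|\le\eta\}\le2\eta\omega+2h(x)$. With $h_i=h(w^\top Z_i)$, both claimed inequalities hold for
$$Y=2\Big\|\sum_{i\in T}h_iZ_iZ_i^\top\Big\|_F,\qquad Y'=2\Big|\sum_{i\in T}h_i\Big|.$$

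The Gaussian characteristic function gives
$$\mathbb Eh_ih_j=\frac{\eta^2}{2\pi}\iint_{|t|,|t'|>\omega}e^{-\eta^2(t^2+t'^2)/2}\,e^{-\|tZ_i+t'Z_j\|^2/2}\,dt\,dt'.$$
We have $\|tZ_i+t'Z_j\|^2=(t'+G_{ij}t)^2+t^2\sin^2\theta_{ij}$. Drop the factor $e^{-\eta^2t'^2/2}$ and integrate, first in $t'$ and then in $t$. This yields
$$0\le\mathbb Eh_ih_j\le\eta\,e^{-\omega^2\sin^2\theta_{ij}/2}.$$

Fix $i$. By Lemma A.1, at most one input makes an angle less than $\lambda_0/2$ with $-Z_i$. Every other $j\ne i$ has $\sin\theta_{ij}\ge\lambda_0/\pi$. So $\sum_j\mathbb Eh_ih_j\le\eta(2+ne^{-L})\le3\eta$. As $G_{ij}^2\le1$, both second moments are at most $12\eta\tau$. ∎

The effect of activation changes on one neuron is bounded by
$$\Phi_v(w,\Delta)=\max_{\|u\|=1}\sum_i|v_i|\,|u^\top Z_i|\;\mathbb I\{|w^\top Z_i|\le|\Delta^\top Z_i|\},\qquad v\in\mathbb R^n .$$
In the next two lemmas, $K$ is any number with
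$$K\ge\max(4\omega,\,2C_1L^9),\qquad2n^2K\le e^L.\tag{B.2}$$

**Lemma B.3.** *For each $v$ there is a measurable function $\Xi_v\ge0$ with $\mathbb E\,\Xi_v(w)^2\le CL^{13}\|v\|^2/K$ such that*
$$\Phi_v(w,\Delta)\le CL^2K\sqrt\kappa\,\|v\|\,\|\Delta\|+\Xi_v(w)\qquad\text{for all }w,\Delta .$$

*Proof.* First let $v=\mathbf 1_T$. Put $j_0=\lceil\log_2(nK)\rceil\le2L$. By (B.2), Lemma B.1 applies to every $\eta\in[2^{-j_0},1]$. We split the sum defining $\Phi_v$ according to $|w^\top Z_i|$.

*Indices with $|w^\top Z_i|>1$.* The indicator is at most $|\Delta^\top Z_i|$. These indices contribute at most $\|Z_T\|^2\|\Delta\|\le\sqrt{\kappa\tau}\,\|\Delta\|$.

*Indices with $|w^\top Z_i|\le2^{-j_0}$.* These contribute at most $|S_{2^{-j_0}}|$, whose second moment is at most $\tau^22^{-j_0}\le\tau/K$.

*Indices with $\eta/2<|w^\top Z_i|\le\eta$, where $\eta=2^{-j}$ and $0\le j<j_0$.* The indicator is at most $\min(1,2|\Delta^\top Z_i|/\eta)$. With $S=S_\eta$, the contribution is at most
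$$\min\big\{2\|\Delta\|\,\|Z_S\|^2/\eta,\ \sqrt{|S|}\,\|Z_S\|\big\}\le2K\sqrt{\kappa\tau}\,\|\Delta\|+\sqrt{|S|}\,\|Z_S\|\,\mathbb I_{\mathcal B},$$
where $\mathcal B=\{\|Z_S\|^2>K\eta\sqrt{\kappa_T\tau}\}$. This event does not depend on $\Delta$.

On $\mathcal B$, Lemma B.2 and $K\ge4\omega$ force $Y>\frac12K\eta\sqrt{\kappa_T\tau}$. Hence $\mathbb P(\mathcal B)\le48/(K^2\eta\kappa_T)$. The second bound of Lemma B.2 and $\kappa_T\le\tau$ then give
$$\mathbb E|S|\mathbb I_{\mathcal B}\le2\eta\omega\tau\,\mathbb P(\mathcal B)+\sqrt{12\eta\tau\,\mathbb P(\mathcal B)}\le\frac{24}K\Big(\frac\tau{\kappa_T}+\sqrt{\frac\tau{\kappa_T}}\Big)\le\frac{48\tau}{K\kappa_T}.$$
If $\mathcal B$ and the conclusion of Lemma B.1 both hold, then $\|Z_S\|^2\le\frac12\|Z_S\|^2+C_1L^9\kappa_T$, because $K\ge2C_1L^9$. Therefore
$$\mathbb E\,|S|\,\|Z_S\|^2\,\mathbb I_{\mathcal B}\le2C_1L^9\kappa_T\cdot\frac{48\tau}{K\kappa_T}+\tau^2e^{-L}\le\frac{CL^9\tau}K.$$

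Summing over the scales with Minkowski's inequality, we obtain
$$\Phi_{\mathbf 1_T}\le CLK\sqrt{\kappa\tau}\,\|\Delta\|+\Xi_T,\qquad(\mathbb E\,\Xi_T^2)^{1/2}\le CL^{11/2}\sqrt{\tau/K}.\tag{B.3}$$

For general $v$, assume $\|v\|=1$ by homogeneity, and let $\ell_0=\lceil\frac12\log_2n\rceil$. Define $T_\ell=\{i:2^{-\ell-1}<|v_i|\le2^{-\ell}\}$ for $0\le\ell<\ell_0$, and $T_{\ell_0}=\{i:|v_i|\le2^{-\ell_0}\}$. Then $\Phi_v\le\sum_\ell2^{-\ell}\Phi_{\mathbf 1_{T_\ell}}$ and $2^{-\ell}\sqrt{|T_\ell|}\le2$. There are at most $CL$ terms, so (B.3) proves the lemma. ∎

We now pass to the whole network. Apply (P2) with $x^2=2L|I|$ and take a union bound over $I$. With probability at least $1-e^{-L}$,
$$\|A_I\|^2\le C_2(k+L|I|)\quad\text{for all }I\subseteq[m].$$
On this event,
$$\|A_I\|^2\ge2C_2L|I|\quad\Longrightarrow\quad\|A_I\|^2\le2C_2k.\tag{B.4}$$

**Lemma B.4.** *Let $\rho^2\ge nk+L$. With probability at least $1-2e^{-L}$, (B.4) holds, and any two Jacobians $J,J'$ at points within Frobenius distance $\rho$ of $W(0)$ satisfy*
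$$\|J-J'\|\le C\Big(L^{5/2}K\rho\sqrt{\kappa/m}+L^7K^{-1/2}\Big).$$

*Proof.* Condition on an $A$ satisfying (B.4). Fix $V\in\mathbb R^{n\times k}$ with $\|V\|_F=1$. Put $v_r=VA_r$ and $I=\{r:\|v_r\|^2>2C_2L\}$. Since $\sum_{r\in I}\|v_r\|^2\le\|A_I\|^2$, (B.4) shows that this sum is at most $2C_2k$.

By Lemma B.3 and Markov's inequality, the set
$$\mathcal W_V=\Big\{W^\circ:\ \frac1m\sum_{r\notin I}\Xi_{v_r}(w_r^\circ)^2\le\frac{CL^{14}}K\Big\}$$
has Gaussian measure at least $\frac12$. By (P3), except with probability $e^{-2\rho^2}$, some $W^\circ\in\mathcal W_V$ lies within $2\rho$ of $W(0)$. Fix a Jacobian $J^\circ$ at $W^\circ$.

Let $J$ be a Jacobian at any $W$ within $\rho$ of $W(0)$, and put $\Delta_r=w_r-w_r^\circ$. Then $\sum_r\|\Delta_r\|^2\le9\rho^2$. The $r$-th column of $(J-J^\circ)^\top V$ is $m^{-1/2}\sum_i(b_{ri}-b^\circ_{ri})v_{ri}Z_i$. Also, $b_{ri}\ne b_{ri}^\circ$ implies $|Z_i^\top w_r^\circ|\le|Z_i^\top\Delta_r|$. Hence
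$$\|(J-J^\circ)^\top V\|_F^2\le\frac1m\sum_r\Phi_{v_r}(w_r^\circ,\Delta_r)^2\le C\Big(\frac{L^5K^2\kappa\rho^2}m+\frac{L^{14}}K+\frac{nk}m\Big).$$
Here we used Lemma B.3 for $r\notin I$, and $\Phi_v\le\sqrt n\,\|v\|$ for $r\in I$. The first term absorbs the third. The same estimate holds for $J'$, and so, up to a constant, for $(J-J')^\top V$.

Finally, let $V$ range over a $\frac12$-net of the unit sphere with at most $5^{nk}$ points. The total failure probability is at most $5^{nk}e^{-2\rho^2}\le e^{-L}$. The operator norm is at most twice the maximum over the net. ∎

*Proof of Theorem 1.* Write $\|V\|_{\mathcal H}^2=\langle V,\mathcal HV\rangle$ and $\rho_0^2=32L(\mathcal E+nk)$. Let $J_0$ be the almost surely unique Jacobian at $W(0)$.

**Step 1: initialization.** We claim that the following hold with probability at least $1-6e^{-L}\ge1-\delta/4$.

- (i) $(1-\frac\varepsilon8)\mathcal H\preceq J_0J_0^\top\preceq(1+\frac\varepsilon8)\mathcal H$.
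- (ii) $\|\mathcal H^{-1/2}R(0)\|_F^2\le\rho_0^2/2$.
- (iii) $\|J-J_0\|\le\frac\varepsilon8\sqrt{\lambda_0}$ for every Jacobian $J$ on the ball $\|W-W(0)\|_F\le4\rho_0$.

For (i), $\mathcal H^{-1/2}J_0J_0^\top\mathcal H^{-1/2}$ is an average of $m$ i.i.d. positive semidefinite matrices of norm at most $nk/\lambda_0$. Their mean is $I$, because $\mathbb EA_rA_r^\top=I$. So (P1) and (3.1) give (i), except with probability $e^{-L}$.

For (ii), put $x_r=(H^\infty)^{-1/2}\sigma(Zw_r(0))$. The quantity $(\frac1m\sum_r\|x_r\|^2)^{1/2}$ is a $\sqrt{n/(\lambda_0m)}$-Lipschitz function of $W(0)$. Its mean is at most $\sqrt{2n}$ by Lemma A.1. By (P3), it is at most $2\sqrt n$, except with probability $e^{-L}$. Applying (P4) to the signs $A_{rs}$ gives $\|\mathcal H^{-1/2}F(W(0))\|_F^2\le8Lnk$, except with probability $2e^{-L}$. Since $\|\mathcal H^{-1/2}M\|_F^2=\mathcal E$, (ii) follows.

For (iii), use Lemma B.4 with $\rho=4\rho_0$ and $K=C_3L^{14}/(\varepsilon^2\lambda_0)$. For large $C_3$, the second term of its bound is at most $\varepsilon\sqrt{\lambda_0}/16$. The first term is at most the same quantity once $m\ge CL^{34}\kappa(\mathcal E+nk)/(\varepsilon^6\lambda_0^3)$, which is (3.1). That condition also gives $K\le m$, so (B.2) holds.

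By (i) and (iii), every Jacobian on the ball satisfies $\big|\|J^\top V\|_F-\|V\|_{\mathcal H}\big|\le\frac\varepsilon4\|V\|_{\mathcal H}$ for all $V$. Therefore
$$(1-\varepsilon)\mathcal H\preceq JJ^\top\preceq(1+\varepsilon)\mathcal H.\tag{B.5}$$

**Step 2: the flow stays in the ball.** Let $W^*=W(0)-J_0^\top(J_0J_0^\top)^{-1}R(0)$. By (i) and (ii), $\|W^*-W(0)\|_F\le\rho_0$. Also $J_0(W-W^*)=R(0)+J_0(W-W(0))$.

For $W$ in the ball, integrating (iii) along the segment from $W(0)$ to $W$ gives
$$\|R-J_0(W-W^*)\|_F\le\tfrac\varepsilon8\sqrt{\lambda_0}\cdot4\rho_0 .$$
Using (iii) again, with $\|W-W^*\|_F\le5\rho_0$, we get
$$\|R-J(W-W^*)\|_F\le\tfrac{9\varepsilon}8\sqrt{\lambda_0}\,\rho_0\le\tfrac12\sqrt{\lambda_0}\,\rho_0 .$$
So, until the flow reaches the boundary of the ball,
$$\frac d{dt}\,\tfrac12\|W-W^*\|_F^2=-\langle R,J_t(W-W^*)\rangle\le-\|R\|_F\big(\|R\|_F-\tfrac12\sqrt{\lambda_0}\,\rho_0\big).$$

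The residual norm is nonincreasing, since $\frac d{dt}\|R\|_F^2=-2\|\dot W\|_F^2$. While it is at least $\frac12\sqrt{\lambda_0}\rho_0$, the distance to $W^*$ does not increase. During that period $\|W-W(0)\|_F\le2\rho_0$.

Afterwards, (B.5) gives $\|\dot W\|_F\ge\frac12\sqrt{\lambda_0}\|R\|_F$. Hence $\frac d{dt}\|R\|_F\le-\frac12\sqrt{\lambda_0}\|\dot W\|_F$, and the remaining path has length at most $\rho_0$. The flow thus stays within $3\rho_0$ of $W(0)$, and (B.5) holds at all times.

**Step 3: rates.** We have $\dot R=-J_tJ_t^\top R$. By (B.5),
$$\frac d{dt}\|R\|_F^2\le-2(1-\varepsilon)\|R\|_{\mathcal H}^2,$$
which proves (3.2). The right side is also at most $-\lambda_0\|R\|_F^2-\frac12\|R\|_{\mathcal H}^2$.

Let $R^{(s)}$ be $R$ with all columns except the $s$-th set to zero. The operator $\mathcal H$ acts column by column, so (B.5) gives
$$\frac d{dt}\|R_s\|^2\le-2\|R^{(s)}\|_{\mathcal H}^2+2\varepsilon\|R^{(s)}\|_{\mathcal H}\|R\|_{\mathcal H}\le-\lambda_0\|R_s\|^2+\varepsilon^2\|R\|_{\mathcal H}^2 .$$
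Thus $e^{\lambda_0t}(\|R_s\|^2+2\varepsilon^2\|R\|_F^2)$ is nonincreasing, which proves (3.3). ∎

*Proof of Corollary 3.2.* Constants may now depend on $C_0$. Condition (3.1) holds with $\varepsilon=\frac14$, and we work on the event of Step 1. The further events below fail with total probability at most $3\delta/4$.

**Initial residuals.** The proof of (ii), with $x_r=\sigma(Zw_r(0))$, gives $\|R(0)\|_F^2\le CLnk$.

Put $X_r=\frac1n\sum_i\sigma(w_r(0)^\top Z_i)$, so that $\mathbb EX_r^2\ge\frac1{2\pi}$ and $\mathbb EX_r^3\le1$. By the Berry–Esseen theorem, $m^{-1/2}\sum_rA_{rs}X_r$ falls in a given interval of length $x$ with probability at most $C(x+m^{-1/2})$. This sum differs from $\frac1n\mathbf 1^\top R_s(0)$ by a constant. Taking $x=c\delta/k$ and a union bound, we get $\|R_s(0)\|\ge c\delta\sqrt n/k$ for all $s$. Hence
$$\|R(0)\|_F\le\Theta\,\|R_s(0)\|,\qquad\Theta=C\sqrt L\,k^{3/2}/\delta .$$

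**The kernel in operator norm.** Let $\eta=C_4Ln\sqrt{k/m}/\lambda_0$, and define
$$I=\Big\{r:\int_0^\infty\|\dot w_r\|\,dt>\eta\Big\},\qquad I_i=\{r:|w_r(0)^\top Z_i|\le\eta\}.$$
We have $\|\dot w_r\|\le\sqrt{n/m}\,\|RA_r\|$. Minkowski's inequality and (3.2) give
$$\eta\sqrt{|I|}\le\sqrt{\frac nm}\,\|A_I\|\int_0^\infty\|R\|_F\,dt\le\frac{C\eta}{C_4\sqrt L}\,\|A_I\|.$$
For large $C_4$, (B.4) then implies $\|A_I\|^2\le2C_2k$.

The sets $I_i$ are independent of $A$, and $m\eta\ge Lk$. The scalar Chernoff bound and (P2) therefore give $\|A_{I_i}\|^2\le Cm\eta$ for all $i$.

Only neurons in $I\cup I_i\cup I_j$ contribute to the $(i,j)$ block of $J_tJ_t^\top-J_0J_0^\top$. Each contributes $A_rA_r^\top/m$ times a number in $[-1,1]$. So every $k\times k$ block has norm at most $C\eta$, and the whole matrix has norm at most $Cn\eta$. Next, (P1) with $x=C\sqrt{Lnk/(\lambda_0m)}$, together with $\|\mathcal H\|\le n$, gives $\|J_0J_0^\top-\mathcal H\|\le Cn\eta$. By the assumed width,
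$$\|J_tJ_t^\top-\mathcal H\|\le Cn\eta\le\frac{\lambda_0}{2\Theta}.$$

**Conclusion.** Whenever $e^{\lambda_0t}\|R_s(t)\|^2\ge\|R_s(0)\|^2$, (3.2) gives $\|R(t)\|_F\le\Theta\|R_s(t)\|$. At almost all such times,
$$\frac d{dt}\|R_s\|^2\le-2\lambda_0\|R_s\|^2+\frac{\lambda_0}\Theta\|R_s\|\,\|R\|_F\le-\lambda_0\|R_s\|^2 .$$
So $e^{\lambda_0t}\|R_s(t)\|^2$ never exceeds its initial value. ∎

## C Proof of Theorem 2

Fix an integer $p$ with $p\zeta\ge17$ and $p(a-1)\ge6$. Let $q\to\infty$ through even integers, and set
$$N=q^p,\qquad\theta=N^{-a},\qquad m=\big\lceil q^{-16}N\Lambda^2\theta^{-4}\big\rceil,\qquad\rho^2=q\Lambda^2/\theta .$$
All asymptotic statements below are uniform in $n$, $k$ and $\Lambda$.

**Step 1: the data.** For $x\in\{0,\dots,q-1\}^p$, define
$$Z_x=\frac{(1,\theta x)}{\nu_x},\qquad\nu_x=\sqrt{1+\theta^2\|x\|^2},\qquad\chi(x)=(-1)^{x_1+\dots+x_p},\qquad M_{xs}=\frac{\Lambda\chi(x)}{\sqrt{Nk}} .$$
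For large $q$ we have $1\le\nu_x\le\sqrt2$. Add $n-N$ orthonormal inputs in new coordinates, with zero labels. Then $\|M\|_F=\Lambda$ and $\kappa\le N$. Testing with the first coordinate vector gives $\kappa\ge N/4$.

The sine of the angle between two distinct lattice inputs is at least $\theta\|x-x'\|/(\nu_x\nu_{x'})\ge\theta/2$. By diagonal dominance, $G^{\circ2\ell}\succeq I/2$ for $\ell\ge4\theta^{-2}\log(2N)$. Now (A.1) and Lemma A.1 give
$$c\,\theta/\sqrt{\log N}\le\lambda_0\le\theta .$$
Since $p\zeta\ge17$, it follows that $m\ge\kappa^{1-\zeta}\Lambda^2/\lambda_0^4$ for large $q$.

**Step 2: the correlation of one neuron with the labels.** Let $(b,u)\in\mathbb R\times\mathbb R^p$ be the first $p+1$ coordinates of $w$. Put
$$f(w)=\sum_x\chi(x)\,\sigma(b+\theta u^\top x),\qquad\alpha_r=\frac1{\sqrt k}\sum_sA_{rs}.$$
Suppose that $F(W)=M$. Multiplying the $(x,s)$ entry by $\nu_x\chi(x)/\sqrt k$ and summing gives
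$$\frac1{\sqrt m}\sum_r\alpha_rf(w_r)\ge\Lambda\sqrt N.\tag{C.1}$$

Let $P(y)=\sum_{j=0}^{q-1}(-1)^je^{\mathrm ijy}$. We use three bounds:
$$|f|\le N\theta|u_1|,\qquad f=0\ \text{ if }|b|>\theta q\|u\|_1,\qquad|f|\le\theta\int_0^\infty\prod_{l=1}^p|P(tu_l)|\,\frac{dt}{t^2}.\tag{C.2}$$
The first follows by pairing points along the first axis. The second holds because $\chi$ is orthogonal to affine functions of $x$. For the third, the same orthogonality lets us replace $\sigma(y)$ by $|y|/2=\frac1\pi\int_0^\infty(1-\cos ty)\,t^{-2}dt$.

Since $q$ is even,
$$|P(y)|\le q|y|,\qquad|P(y)|\le g(y):=\min\{q,\,1/|\cos(y/2)|\}.$$
The function $1/g$ is $\frac12$-Lipschitz and at least $1/q$. So $g(y')\le2g(y)$ whenever $|y-y'|\le1/q$.

Let $\xi\sim\mathcal N(0,1)$ and $t>0$. The density of $t\xi$ is monotone on each half-line, and it is bounded by an absolute constant on $\{|y|\ge2\}$. Its $2\pi$-periodization is therefore bounded by an absolute constant wherever $|\cos(y/2)|\le\frac12$. It follows that $\mathbb P(|\cos(t\xi/2)|\le z)\le Cz$ for all $z>0$. Consequently
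$$\mathbb E\,g(t\xi)\le C\log q\qquad\text{for all }t>0.\tag{C.3}$$

Put $h=\log q$ and $\eta=q^5\theta$, so that $Nq\eta\le1$. Suppose that $\|u\|_\infty\le h$ and $\|\Delta\|\le\eta$. Apply (C.2) at $w+\Delta$, and split the integral at $1$ and at $1/(q\eta)$. For large $q$ this gives
$$|f(w+\Delta)|\le\theta\,\mathbb I\{|b|\le2\eta\}\,\Psi(u),\tag{C.4}$$
where
$$\Psi(u)=2^pq^2(h+1)^2\int_0^1\prod_{l=3}^pg(tu_l)\,dt+2^p\int_1^\infty\prod_{l=1}^pg(tu_l)\,\frac{dt}{t^2}+Nq\eta .$$
For standard Gaussian $u$, independence and (C.3) give $\mathbb E\Psi(u)\le q^{2+o(1)}$.

**Step 3: no interpolant lies near the initialization.** Let $(b_r,u_r)$ be the initial coordinates of neuron $r$. Call the neuron *regular* if $|\alpha_r|\le h$ and $\|u_r\|_\infty\le h$. Consider any $W$ with $w_r=w_r(0)+\Delta_r$ and $\sum_r\|\Delta_r\|^2\le\rho^2$. We split the left side of (C.1) into three parts. The events used below depend only on the initialization, so the bounds hold for all such $W$ at once.

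*Regular neurons with $\|\Delta_r\|\le\eta$.* By Markov's inequality, with probability $1-o(1)$,
$$\sum_r\mathbb I\{|b_r|\le2\eta\}\Psi(u_r)\le m\eta\,q^{2+o(1)}.$$
By (C.4), these neurons contribute at most $\sqrt m\,\theta\eta\,q^{2+o(1)}=\Lambda\sqrt N\,q^{-1+o(1)}$.

*Regular neurons with $\|\Delta_r\|>\eta$.* By (C.2),
$$|\alpha_rf(w_r)|\le hN\theta(h+\|\Delta_r\|)\le h(h+1)N\theta\,\|\Delta_r\|^2/\eta^2 .$$
These neurons contribute at most $q^{o(1)}N\theta\rho^2/(\eta^2\sqrt m)=\Lambda\sqrt N\,q^{-1+o(1)}$.

*The set $I$ of irregular neurons.* By (C.2) and Cauchy–Schwarz, these contribute at most
$$\frac{N\theta}{\sqrt m}\Big(\sum_{r\in I}|\alpha_ru_{r1}|+\rho\Big(\sum_{r\in I}\alpha_r^2\Big)^{1/2}\Big).$$
A neuron is irregular with probability at most $2(p+1)e^{-h^2/2}$, which decays faster than every power of $q$. Moreover $\mathbb E\alpha_r^4\le3$, and both $\sqrt m/\Lambda$ and $\rho/\Lambda$ are bounded by fixed powers of $q$. By Cauchy–Schwarz, the displayed quantity has expectation $o(\Lambda)$. It is therefore $o(\Lambda)$ with probability $1-o(1)$.

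The three parts sum to $o(\Lambda\sqrt N)$. By (C.1), with probability $1-o(1)$, no $W$ within Frobenius distance $\rho$ of $W(0)$ interpolates the labels.

**Step 4: exponential decay would produce such an interpolant.** Suppose that a flow satisfies $\|R(t)\|_F^2\le e^{-c_0\lambda_0t}\|R(0)\|_F^2$ for all $t$. Recall that $\frac d{dt}\|R\|_F^2=-2\|\dot W\|_F^2$. Cauchy–Schwarz on consecutive time intervals of length $1/(c_0\lambda_0)$ gives
$$\int_0^\infty\|\dot W\|_F\,dt\le\sum_{j\ge0}\frac{e^{-j/2}\|R(0)\|_F}{\sqrt{2c_0\lambda_0}}\le\frac{2\|R(0)\|_F}{\sqrt{c_0\lambda_0}} .$$
So the flow converges to an interpolant within this distance of $W(0)$.

We have $\mathbb E\|R(0)\|_F^2=\Lambda^2+nk/2\le2\Lambda^2$. With probability $1-o(1)$, therefore, $\|R(0)\|_F^2\le\sqrt q\,\Lambda^2$. The squared distance is then at most $q^{1/2+o(1)}\Lambda^2/\theta<\rho^2$, which contradicts Step 3. ∎
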